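\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
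\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title[Monotone mean-field BSDE's with jumps]{Mean-field BSDE's with jumps: a comparison criterion and a representation of stationary convex evaluations without the zero--one law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider scalar mean-field backward stochastic differential equations (bsde's) with jumps,
\begin{align*}
dY(t)={}&-f\big(t,Y(t),Z(t),K(t,\cdot),\cL(Y(t),Z(t),K(t,\cdot))\big)dt\\
&+Z(t)dB(t)+{\textstyle\int_{\RR_0}}K(t,\zeta)\tilde N(dt,d\zeta),
\end{align*}
with L\'evy measure $\nu$. For Lipschitz drivers, comparison holds on all time intervals if and only if $f$ ignores the law of $Z$, increases with the law of $(Y,Y+K)$, and $k\mapsto f+\int k\,d\nu$ is increasing.

Our main result derives the equation itself from axioms. On a Wiener--Poisson filtration with atomless initial $\sigma$-field, consider the evaluations of bounded payoffs that are time consistent, monotone, convex, continuous, and invariant under time shifts and relabelling of the past. No zero--one law, cash additivity or domination is assumed. We prove that they correspond one-to-one to the mean-field bsde's whose driver is deterministic, time independent, convex, continuous, at most quadratic, non-explosive, and satisfies the above criterion. These drivers have a L\'evy--Khintchine form. A change of sign gives an axiomatic characterization of stationary, monotone, concave mean-field recursive utility.
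\end{abstract}
\maketitle

\section{Introduction}

A recursive utility, or a dynamic risk measure, assigns to a payoff $\xi$ due at time $t$ a value $\cE_{s,t}\xi$ at each earlier time $s$. In the theory of Duffie and Epstein \cite{DE} and of Peng \cite{Pe} this value solves a bsde, and it obeys the \emph{zero--one law}
\begin{equation}\label{zero}
\one_A\,\cE_{s,t}\xi=\one_A\,\cE_{s,t}(\one_A\xi),\qquad A\in\cF_s .
\end{equation}
Thus scenarios that have been ruled out play no role. Agram, Hu and \O ksendal \cite{AHO} proposed a mean-field recursive utility, defined by an equation with a concave driver such as
\begin{equation}\label{aho}
\begin{cases}
dY(t)=-g\big(t,Y(t),Z(t),K(t,\cdot),\EE[Y(t)],\EE[Z(t)],\EE[K(t,\cdot)]\big)dt\\
\qquad\qquad+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\\
Y(T)=\xi .
\end{cases}
\end{equation}
Here \eqref{zero} fails, because the agent compares her situation with what might have happened, or with the situation of others. Two questions arise. When does such an agent prefer more to less? And is a mean-field bsde only one way of giving up \eqref{zero}, or is it forced by properties of the preferences?

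The first question is the comparison problem. Buckdahn \textit{et al} \cite{BLP} gave counterexamples and a sufficient condition. In \cite{AHO} comparison is proved for a class of drivers that involve $\EE[Y]$ but neither $\EE[Z]$ nor $\EE[K]$. For sufficient conditions under quadratic growth, see Hao \textit{et al} \cite{HHTW} and Jiang \textit{et al} \cite{JLS}. For finite systems of ordinary bsde's, necessary and sufficient conditions are due to Hu and Peng \cite{HP} and, with a finite L\'evy measure, to Zhu \cite{Zhu}.

The second question has been much studied under \eqref{zero}. Coquet \textit{et al} \cite{CHMP} and Peng \cite{Pe} showed that an evaluation dominated by a Lipschitz bsde is itself given by a bsde. Royer \cite{Ro} included jumps, Hu \textit{et al} \cite{HMPY} and Zheng \cite{Zh} treated quadratic domination, and Ferrari \textit{et al} \cite{FLRZ} worked with acceptance sets. For convex, cash additive evaluations on a Brownian filtration, Delbaen \textit{et al} \cite{DPR} represented the penalty without domination, and quadratic growth was identified in \cite{DHB} as the condition for obtaining a bsde. Chen \textit{et al} \cite{CDMS} start from a mean-field bsde and derive a dual representation of the induced risk measure. We know of no earlier published result that obtains a mean-field bsde from such axioms.

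We prove the following.
\begin{itemize}
\item[(1)] For Lipschitz drivers, which may be random and depend on time and on the joint law of $(Y,Z,K)$, we give a necessary and sufficient condition for comparison on all time intervals (Theorem \ref{t.comp}). The law of $Z$ is excluded. The law of $K$ is allowed, through the value $Y+K$ after a jump.

\item[(2)] We introduce a class of convex, time independent drivers of quadratic growth that satisfy this condition. They have a L\'evy--Khintchine form (Proposition \ref{p.lk}), and their equations are well posed for bounded terminal values (Theorem \ref{t.exist}). No Lipschitz condition in a Wasserstein distance is needed.

\item[(3)] Our main result, Theorem \ref{t.main}, says that these drivers are in bijection with the evaluations of bounded payoffs that are time consistent, monotone, convex, continuous, stationary and anonymous. ``Anonymous'' means that the labels of past scenarios do not matter. None of the axioms contains a constant or a rate.

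\item[(4)] We deduce the corresponding characterization of concave mean-field recursive utility. The linear evaluations satisfying the axioms are exactly those given by the linear equation of \cite{AHO}, with constant coefficients subject to explicit conditions (Corollary \ref{c.linear}).
\end{itemize}

Stationarity and anonymity rule out time dependent and random coefficients in (3). Hence (3) does not contain the representation theorems quoted above, several of which allow such coefficients.

The central step is Lemma \ref{l.main}. It shows that the other scenarios can raise the value of a given one only by $O(h)$ in time $h$, and that its own noise can raise it only by a further multiple of the variance. Otherwise a repetition of the payoff would contradict continuity. Entropic domination is then a consequence of the axioms. The other tools are known: the squared positive part as used in \cite{HP,Zhu}, the short time formula for a driver of Briand \textit{et al} \cite{BCHMP}, the convexity argument of Briand and Hu \cite{BH}, and the exponential submartingales of Barrieu and El Karoui \cite{BE} and El Karoui \textit{et al} \cite{EMN}. A relative of Lemma \ref{l.split} for law invariant Lipschitz maps on $L^2$ appears in Cavagnari \textit{et al} \cite{CSS}.

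\section{Stochastic calculus with jumps}

Let $B$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be a Poisson random measure on $(0,\infty)\times\RR_0$, where $\RR_0=\RR\setminus\{0\}$, with $\sigma$-finite intensity $dt\,\nu(d\zeta)$ and compensated measure $\tilde N$. Let $\vartheta$ be uniform on $[0,1]$. The three are independent, and $(\cF_t)_{t\ge0}$ is the augmented filtration they generate, with $\vartheta$ known at time $0$. The only role of $\vartheta$ is to make $\cF_0$ atomless. Section \ref{s.comp} is valid without it.

We write $\EE_s=\EE[\,\cdot\,|\cF_s]$ and $L^\infty_t=L^\infty(\cF_t)$, and $\|\cdot\|$ is the $L^2(\PP)$ norm. For $q=(z,k)\in\RR^d\times L^2_\nu$, put $|q|^2=|z|^2+|k|_\nu^2$, where $|k|_\nu^2=\int k^2d\nu$. For $Q=(Z,K)$ we abbreviate $\int Z\,dB+\iint K\,d\tilde N$ to $\int Q\,dM$. The letter $\Lambda$ denotes a subset of $\RR_0$ of finite $\nu$-measure. The constant $C$ may change from line to line.

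\subsection{Backward semimartingales}
A triplet $(Y,Z,K)$, with $Y$ c\`adl\`ag and adapted, $Q$ predictable and $\int_0^T\|Q\|^2dt<\infty$, has \emph{drift} $F$ if
\[
Y(s)=Y(T)+\int_s^TF(t)dt-\int_s^TQ\,dM,\qquad s\le T .
\]
We use two classes of triplets. In the \emph{square integrable} class, $\sup_t|Y(t)|\in L^2$ and $F\in L^2(dt\otimes\PP)$. In the \emph{bounded} class, $Y$ is bounded and $F\in L^1(dt\otimes\PP)$. If $Y\le x$ for a continuous deterministic function $x$, the compensation formula gives $Y+K\le x$ for $dt\otimes\PP\otimes\nu$-almost all arguments. In particular $|Y|\le R$ implies $|K|\le2R$.

Let $(D,Z,K)$ have drift $F$, in either class, and put $J=(D+K)^+-D^+$. It\^o's formula for $(x^+)^2$ \cite[Theorem IV.71]{Pr} gives
\begin{multline}\label{ito}
\|D(s)^+\|^2+\EE\int_s^T\Big\{\one_{\{D>0\}}|Z|^2+|J|_\nu^2+2D^+\!\int(J-K)d\nu\Big\}dt\\
=\|D(T)^+\|^2+2\EE\int_s^TD^+F\,dt .
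\end{multline}
On $\{D>0\}$ we have $J=K\vee(-D)\ge K$, so every term on the left is nonnegative.

Given $c>0$, put $\lambda=4c$ and $\hat x=x\vee(-\frac1{2c})$. The inequality $((1+u/2)^+)^2\le e^u$, with $u=\lambda x$, reads
\begin{equation}\label{elem}
\hat x+c\hat x^2\le(e^{\lambda x}-1)/\lambda,\qquad x\in\RR .
\end{equation}
We also put $j_\lambda(x)=(e^{\lambda x}-1-\lambda x)/\lambda$.

\begin{lemma}\label{l.exp}
Let $Y$ be c\`adl\`ag, $|Y|\le R$, and suppose that both processes $e^{\lambda(\pm Y(t)+ct)}$ are submartingales on $[0,T]$. Then $Y$ is the first component of a bounded triplet, and
\[
|F|\le C(1+|Q|^2),\qquad \Big\|\int_0^T|Q|^2dt\Big\|\le C,
\]
where $C$ depends only on $R,\lambda,c,T$.
\end{lemma}

\begin{proof}
The process $Y$ is a bounded semimartingale. Martingales of our filtration do not jump at predictable times. At such a time both submartingales therefore have a nonnegative jump, so $Y$ has none. Hence $Y=Y(0)-A+\int Q\,dM$, with $A$ continuous and of finite variation. It\^o's formula and the two submartingale properties give
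\[
\pm dA\le\Big(c+\tfrac\lambda2|Z|^2+\int j_\lambda(\pm K)d\nu\Big)dt .
\]
Since $|K|\le2R$, this proves the first bound. The increasing part of a bounded submartingale has moments of all orders, controlled by the bound. Thus the martingale part of $e^{\lambda(Y+ct)}$ is bounded in $L^4$. Its predictable bracket is comparable to $\int|Q|^2dt$, which gives the second bound.
\end{proof}

\subsection{Payoffs over a short interval}\label{s.short}
Fix an interval $[s,s+h]$. For a square integrable, $\cF_s$-measurable $q=(z,k)$, write $q\Delta M=z\Delta B+k\Delta\tilde N$ for $\int_s^{s+h}q\,dM$. For $\xi\in L^2(\cF_{s+h})$ define
\[
\|\xi\|_h^2=\|\xi\|^2+h^{-1}\|\xi-\EE_s\xi\|^2 .
\]
This norm does not increase when a $1$-Lipschitz function vanishing at $0$ is applied to $\xi$. Also, $\|\xi_h\|^2=o(h)$ implies $\|\xi_h\|_h\to0$. By dominated convergence, for every $\eps>0$,
\begin{equation}\label{gauss}
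\|(|z\Delta B|-\eps)^+\|^2=o(h).
\end{equation}
Suppose that $k$ vanishes outside $\Lambda$. Let $k^\sharp$ be the value of $k$ at the mark of the first point of $N$ in $(s,s+h]\times\Lambda$, with $k^\sharp=0$ if there is no such point. From the Poisson distribution,
\begin{equation}\label{onejump}
\|k^\sharp-k\Delta\tilde N\|^2=O(h^2),\qquad \EE_sk^\sharp=(h+O(h^2))\int k\,d\nu .
\end{equation}
Finally, if $|k|\le R$, with no condition on its support, then
\begin{equation}\label{trunc}
\|(|q\Delta M|-R-1)^+\|^2=o(h).
\end{equation}
This follows from \eqref{gauss} and \eqref{onejump} after removing from $k$ a part $k\one_{\Lambda^c}$ of small norm.

\section{A comparison criterion for mean-field bsde's}\label{s.comp}

\subsection{Lipschitz drivers}
Throughout, $(a,z,k)$ denotes the state in the scenario under consideration, which we call the \emph{individual}. A random triplet $(y,w,\kappa)$ that enters only through its law is called the \emph{population}.

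\begin{assumption}\label{a.lip}
The driver $f(t,\omega,a,z,k,\mu)$ is defined for probability measures $\mu$ on $\RR\times\RR^d\times L^2_\nu$ with a finite second moment, and:
\begin{itemize}
\item[(a)] it is progressively measurable, with $\EE\int_0^T|f(t,0,0,0,\delta_0)|^2dt<\infty$;
\item[(b)] it is Lipschitz in $(a,z,k,\mu)$, uniformly in $(t,\omega)$, for the $2$-Wasserstein distance.
\end{itemize}
\end{assumption}

This includes the drivers of \cite{AHO}. Write $f[t,\Theta]=f(t,\Theta,\cL(\Theta))$, so that $\|f[t,\Theta]-f[t,\Theta']\|\le C\|\Theta-\Theta'\|$. A triplet $\Theta=(Y,Z,K)$ with drift $F$ is a \emph{solution}, \emph{subsolution} or \emph{supersolution} if $F$ is respectively equal to, at most, or at least $f[t,\Theta(t)]$ almost everywhere. For every terminal value in $L^2$, Picard iteration produces a unique square integrable solution; see \cite{AHO,Li}.

We order populations by
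\[
(y,\kappa)\succeq(y',\kappa')\quad\text{if}\quad y\ge y'\ \text{ and }\ y+\kappa(\zeta)\ge y'+\kappa'(\zeta)\ \text{ almost everywhere.}
\]

\begin{lemma}\label{l.gen}
Let $\Theta=(y,q)$ be square integrable and $\cF_{t_0}$-measurable. For almost every $s>t_0$ the following holds. If $\|\xi_h-y-q\Delta M\|_h\to0$, then the solution on $[s,s+h]$ with terminal value $\xi_h$ satisfies
\[
h^{-1}\big(Y(s)-\EE_s\xi_h\big)\to f[s,\Theta]\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
Let $s$ be a Lebesgue point of $t\mapsto f[t,\Theta]\in L^2$. Write $\xi_h=\EE_s\xi_h+\int Q^0dM$, so that $\int_s^{s+h}\|Q^0-q\|^2dt=o(h)$. Put $I=\int_s^{s+h}\|F\|dt$. Then $\|Y(t)-\EE_t\xi_h\|\le I$ and $\int_s^{s+h}\|Q-Q^0\|^2dt\le I^2$. Therefore
\[
\int_s^{s+h}\|F(t)-f[t,\Theta]\|dt\le C\sqrt h\,I+o(h).
\]
It follows that $I=O(h)$, and then that the left side is $o(h)$. Now use $Y(s)-\EE_s\xi_h=\EE_s\int_s^{s+h}F\,dt$.
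\end{proof}

\begin{theorem}[Comparison criterion]\label{t.comp}
Under Assumption \ref{a.lip}, the following are equivalent.
\begin{itemize}
\item[(i)] For all $s\le t\le T$ and all $\xi\le\xi'$ in $L^2(\cF_t)$, the solutions with these values at time $t$ satisfy $Y(s)\le Y'(s)$ a.s.
\item[(ii)] For almost every $(t,\omega)$,
\begin{equation}\label{M}
f\big(t,a,z,k,\cL(y,w,\kappa)\big)-f\big(t,a,z,k',\cL(y',w',\kappa')\big)+\int(k-k')d\nu\ge0
\end{equation}
whenever $k\ge k'$ and $(y,\kappa)\succeq(y',\kappa')$, with $a,z,w,w'$ arbitrary.
\item[(iii)] If a square integrable subsolution is below a square integrable supersolution at some time, then it is below it at all earlier times.
\end{itemize}
\end{theorem}

The integral in \eqref{M} may be $+\infty$. Taking $k=k'$ and $(y,\kappa)=(y',\kappa')$ shows that under (ii) the driver depends on the population only through $\cL(y,\kappa)$.

\begin{proof}
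Clearly (iii) implies (i).

\emph{(i) implies (ii).} Fix $t_0,\eps>0$, two individuals $(a,z,k)$ and $(a,z,k')$ with $k\ge k'$, and two $\cF_{t_0}$-measurable populations with $(y-\eps,\kappa)\succeq(y',\kappa')$. Assume that $k,k',\kappa,\kappa'$ vanish outside one set $\Lambda$. For $A\in\cF_{t_0}$, let $\Theta_A=(y_A,w_A,\kappa_A)$ equal $(a,z,k)$ on $A$ and $(y,w,\kappa)$ off $A$. Put
\[
\xi_h=y_A+w_A\Delta B+\kappa_A^\sharp,
\]
and define $\Theta_A'$ and $\xi_h'$ in the same way. On $A$ we have $\xi_h\ge\xi_h'$. Off $A$ we have $\xi_h'-\xi_h\le|(w-w')\Delta B|-\eps$. By \eqref{gauss} and \eqref{onejump}, Lemma \ref{l.gen} applies to $\xi_h\vee\xi_h'$ with $\Theta_A$, and to $\xi'_h$ with $\Theta_A'$. These two payoffs are ordered. On $A$, the difference of their conditional means is $(h+O(h^2))\int(k-k')d\nu$. Thus (i) gives, for almost every $s>t_0$,
\[
f\big(s,a,z,k,\cL(\Theta_A)\big)-f\big(s,a,z,k',\cL(\Theta_A')\big)+\int(k-k')d\nu\ge0\quad\text{a.s. on }A .
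\]
Let $A$ run through a finite partition, and let the largest probability of its cells tend to zero. We obtain \eqref{M} almost everywhere on $(t_0,T)\times\Omega$ for the data chosen. Every joint law of two populations can be realized on the atomless $\sigma$-field $\cF_{t_0}$. By continuity and separability, one null set serves for all data with given $\eps$ and $\Lambda$. Finally let $t_0,\eps\downarrow0$ and $\Lambda\uparrow\RR_0$, noting that multiplying $\kappa$ and $\kappa'$ by $\one_\Lambda$ preserves $\succeq$.

\emph{(ii) implies (iii).} We may take the given time to be $T$. Let $\Theta$ be the subsolution and $\Theta'$ the supersolution. Write $\Theta-\Theta'=(D,\bar Z,\bar K)$ and $J=(D+\bar K)^+-D^+$, and put
\[
\Theta^*=(Y^*,Z^*,K^*)=\Theta-(D^+,\one_{\{D>0\}}\bar Z,J).
\]
Then $Y^*=Y\wedge Y'$ and $Y^*+K^*=(Y+K)\wedge(Y'+K')$, so $(Y',K')\succeq(Y^*,K^*)$. On $\{D>0\}$ we have $Y^*=Y'$, $Z^*=Z'$ and $K'-K^*=J-\bar K\ge0$. On this event \eqref{M} gives
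\[
f[t,\Theta^*]\le f[t,\Theta']+\int(J-\bar K)d\nu .
\]
Consequently
\[
2\EE[D^+(F-F')]\le2\EE\Big[D^+\!\int(J-\bar K)d\nu\Big]+C\|D^+\|^2+\|\Theta-\Theta^*\|^2 .
\]
Substitution in \eqref{ito} leaves $\|D(s)^+\|^2\le C\int_s^T\|D(t)^+\|^2dt$. Hence $D^+=0$.
\end{proof}

\subsection{The linear equation}
The linear equation studied in \cite{AHO} has the driver
\begin{equation}\label{lin}
\alpha_1a+\beta_1z+\int\eta_1k\,d\nu+\alpha_2\EE[y]+\beta_2\EE[w]+\int\eta_2\EE[\kappa]\,d\nu+\gamma(t).
\end{equation}
Let $\alpha_i(t)$, $\beta_i(t)$ and $|\eta_i(t,\cdot)|_\nu$ be bounded, and let $\gamma$ be square integrable.

\begin{corollary}
Comparison holds for \eqref{lin} on all time intervals if and only if, almost everywhere,
\begin{equation}\label{signs}
\beta_2=0,\qquad\eta_1\ge-1,\qquad\eta_2\ge0,\qquad\int\eta_2\,d\nu\le\alpha_2 .
\end{equation}
\end{corollary}

\begin{proof}
For necessity, apply \eqref{M} with all primed variables zero. Take in turn a constant $w$, then $k=\one_\Lambda$, then $\kappa=\one_\Lambda$, and then $(y,\kappa)=(1,-\one_\Lambda)$, the remaining variables being zero. For sufficiency, write the mean-field terms as $(\alpha_2-\int\eta_2d\nu)\EE[y]+\int\eta_2\EE[y+\kappa]d\nu$.
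\end{proof}

\section{Convex mean-field bsde's}

\subsection{Admissible drivers}
Let $\cX$ be the vector space of states $\bx=(a,z,k;y,\kappa)$ with
\[
a\in\RR,\quad z\in\RR^d,\quad k\in(L^2\cap L^\infty)(\nu),\quad y\in L^\infty(\PP),\quad\kappa\in(L^2\cap L^\infty)(\PP\otimes\nu),
\]
where $(y,\kappa)$ is $\cF_0$-measurable. The \emph{box} $\cX_R$ consists of the states with $|a|,|k|,|y|,|\kappa|\le R$ almost everywhere. We give it the product of the Euclidean and $L^2$ distances, for which it is separable.

\begin{definition}\label{d.adm}
A function $g:\cX\to\RR$ that depends on $(y,\kappa)$ only through its law on $\RR\times L^2_\nu$ is an \emph{admissible driver} if:
\begin{itemize}
\item[(G1)] $g$ is convex;
\item[(G2)] $g(a,z,k;y,\kappa)-g(a,z,k';y',\kappa')+\int(k-k')d\nu\ge0$ whenever $k\ge k'$ and $(y,\kappa)\succeq(y',\kappa')$;
\item[(G3)] on each box $\cX_R$, $g$ is continuous and $|g|\le c_R(1+|z|^2+|k|_\nu^2)$ for some $c_R$;
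\item[(G4)] with $g_0(x)=g(x,0,0;x,0)$, all solutions of $\dot x=g_0(x)$ exist on $[0,\infty)$.
\end{itemize}
\end{definition}

Since $\cF_0$ is atomless, $g$ is defined through its law for any population with the above integrability, and (G1)--(G3) remain true. We write $g[Y,Z,K](\omega)=g(Y(\omega),Z(\omega),K(\omega);Y,K)$ and consider
\begin{equation}\label{bsde}
\begin{cases}
dY(t)=-g[Y(t),Z(t),K(t,\cdot)]dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\\
Y(T)=\xi\in L^\infty_T .
\end{cases}
\end{equation}
Its solutions, subsolutions and supersolutions are taken in the bounded class.

The next formula is an analogue of Courr\`ege's description \cite{Co} of the operators that satisfy the positive maximum principle.

\begin{proposition}[L\'evy--Khintchine form]\label{p.lk}
An admissible driver is the pointwise maximum of a family of functions
\begin{equation}\label{lk}
\ell(\bx)=c+\alpha a+\beta z+\int\eta k\,d\nu+\EE[\rho y]+\int\EE\big[\sigma(\zeta)(y+\kappa(\zeta))\big]\nu(d\zeta),
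\end{equation}
where $c,\alpha\in\RR$, $\beta\in\RR^d$, and
\[
\eta\ge-1,\qquad\int(\eta^2\wedge|\eta|)d\nu<\infty,\qquad0\le\rho\in L^1(\PP),\qquad0\le\sigma\in L^1(\PP\otimes\nu).
\]
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, $g$ has at each $\bx$ a linear subgradient $l$. Since $\pm l(\mathbf v)\le g(\bx\pm\mathbf v)-g(\bx)$, it is continuous on boxes. By the Radon--Nikodym theorem, its components in $k$, $y$ and $\kappa$ have densities $\eta$, $\rho_0$ and $\sigma$, integrable on sets of finite measure.

By (G3), $l$ is bounded on $\{|k|\le1,\ |k|_\nu\le1\}$. For $k=\one_\Lambda(|\eta|\wedge1)\operatorname{sign}\eta$ this gives
\[
|k|_\nu^2\le\int_\Lambda(\eta^2\wedge|\eta|)d\nu\le C(1\vee|k|_\nu).
\]
Hence $\eta^2\wedge|\eta|$ is integrable.

Let $\mathbf v=(0,0,k;y,\kappa)$ with $k\ge0$ and $(y,\kappa)\succeq(0,0)$. By (G2), $l(\mathbf v)\ge g(\bx)-g(\bx-\mathbf v)\ge-\int k\,d\nu$. Thus $\eta\ge-1$ and $\sigma\ge0$. The choice $y=\one_A$, $\kappa=-\one_A\one_\Lambda$ shows that $\rho=\rho_0-\int\sigma\,d\nu\ge0$, and so $\sigma$ is integrable. By continuity on boxes, the integral formula for $l$ holds on all of $\cX$.
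\end{proof}

\subsection{Uniqueness and existence of bounded solutions}
Fix an admissible $g$ and $T>0$. Let $x_b$ solve
\[
-\dot x_b=g_0(x_b)+1,\qquad x_b(T)=b .
\]
The convex function $g_0$ is locally Lipschitz and has an affine minorant. On $[0,\infty)$ it is either bounded above or eventually satisfies $g_0+1\le2g_0$. By (G4), $x_b$ therefore exists on $[0,T]$. It depends continuously on $b$, and tends uniformly to $+\infty$ as $b\to\infty$.

\begin{lemma}[Comparison]\label{l.comp}
If $Y$ is a subsolution and $Y'$ a supersolution for $g$, and $Y(T)\le Y'(T)$, then $Y\le Y'$.
\end{lemma}

\begin{proof}
We first show that a subsolution $(U,Z,K)$ with $U(T)\le b_0$ satisfies $U\le x_{b_0}$. The function $\delta(b)=\esssup\sup_t(U(t)-x_b(t))$ is continuous. Suppose $\delta(b_0)>0$, and let $b_1$ be its first zero after $b_0$. For $b\in[b_0,b_1]$, all the states below lie in one box. On this box, (G3) gives $\delta_0,C>0$ such that
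\begin{equation}\label{near}
g(a,z,k;x',0)\le g_0(x)+1+C(|z|^2+|k|_\nu^2)\quad\text{if }|a-x|,\,|x'-x|\le\delta_0 .
\end{equation}
Indeed, for small $(z,k)$ we use continuity at the compact set of states $(x,0,0;x,0)$, and otherwise the growth bound.

Choose $b\in[b_0,b_1)$ with $\delta=\delta(b)\le\min(\delta_0,\frac1{2C})$. Put $D=U-x_b$ and $J=(D+K)^+-D^+$. Then $(x_b+\delta,0)\succeq(U,K)$ for almost every $t$. By (G2) and \eqref{near}, on $\{D>0\}$ the drift of $D$ is at most
\[
C(|Z|^2+|J|_\nu^2)+\int(J-K)d\nu .
\]
Since $2CD^+\le1$ and $D(T)\le0$, identity \eqref{ito} gives $D^+=0$. This contradicts $\delta>0$.

Now let $0<\theta<1$. By convexity, $U=(Y-\theta Y')/(1-\theta)$ is a subsolution, and $U(T)\le b_0:=\|Y'(T)\|_\infty$. Hence $Y-\theta Y'\le(1-\theta)x_{b_0}$. Let $\theta\uparrow1$.
\end{proof}

\begin{lemma}[Convergence]\label{l.conv}
Let $g_n$ satisfy (G2) and (G3) on $\cX_{2R}$, with a common constant $c$. Assume that $g_n(\bx_n)\to g(\bx)$ whenever $\bx_n\to\bx$ in $\cX_{2R}$. Let $Y_n$ be solutions for $g_n$, monotone in $n$, with $|Y_n|\le R$. Then $Y_n$ converges a.s., uniformly in time, to a solution for $g$.
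\end{lemma}

\begin{proof}
Use (G2) to replace $k$ by $\hat k$, and then apply \eqref{elem}. This and the symmetric argument give
\[
\pm g_n(\bx)\le c+\tfrac\lambda2|z|^2+\int j_\lambda(\pm k)d\nu,\qquad\lambda=4c .
\]
So $e^{\lambda(\pm Y_n+ct)}$ are submartingales, and the same holds for $Y=\lim Y_n$. One of the two sequences is decreasing. A bounded decreasing limit of c\`adl\`ag submartingales is c\`adl\`ag \cite[Theorem VI.18]{DM}. Thus Lemma \ref{l.exp} applies to $Y$.

In particular, neither $Y$ nor $Y_n$ jumps at a predictable time. By the predictable section theorem, a.s. $Y_n(t-)\to Y(t-)$ for all $t$. Dini's argument, applied to the values and the left limits, gives uniform convergence.

By It\^o's formula,
\[
\int_0^T\|Q_n-Q\|^2dt\le\|Y_n(T)-Y(T)\|^2+2\EE\Big[\sup_t|Y_n-Y|\int_0^T|F_n-F|dt\Big].
\]
The last integral is bounded in $L^2$ by Lemma \ref{l.exp}, so the right side tends to zero. Along a subsequence, $F_n\to g[Y,Z,K]$ almost everywhere. The convergence also holds in $L^1$, by the quadratic bound. Hence $F=g[Y,Z,K]$.
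\end{proof}

\begin{theorem}\label{t.exist}
For an admissible driver, \eqref{bsde} has exactly one bounded solution. If $\xi_n$ is uniformly bounded and $\xi_n\to\xi$ in probability, then the solutions converge in probability, uniformly in time.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{l.comp}. For existence let $|\xi|\le b$, and fix a minorant $\ell_0$ of $g$ of the form \eqref{lk}. Let $v$ solve the linear equation $-\dot v=\ell_0(v,0,0;v,0)-1$ with $v(T)=-b$. Choose $R$ with $|v|,|x_b|\le R$.

Call a function \eqref{lk} \emph{simple} if $\eta\in L^2_\nu$ and $(\rho,\sigma)$ takes finitely many values in $\RR\times(L^1\cap L^2)(\nu)$. Every function \eqref{lk} is a uniform limit of simple ones on $\cX_{2R}$: replace $\eta$ by $\eta\wedge n$, and approximate $\rho$ and $\sigma$ in $L^1$. By Proposition \ref{p.lk} and separability, there are simple $\ell_1,\ell_2,\dots$ such that
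\[
\sup_{i\ge1}\ell_i=g\quad\text{and}\quad\ell_1\ge\ell_0-1\qquad\text{on }\cX_{2R}.
\]
Let $\ell_i^*$ be the supremum of the expression \eqref{lk} for $\ell_i$ over all couplings of $\cL(\rho,\sigma)$ and $\cL(y,\kappa)$. Gluing couplings shows that $\ell_i^*$ satisfies Assumption \ref{a.lip} and \eqref{M}. Since $(\rho,\sigma)$ takes finitely many values, each coupling can be realized on $\cF_0$ with $(\rho,\sigma)$ unchanged. Hence $\ell_i\le\ell_i^*\le g$ on $\cX_{2R}$.

The drivers $g_n=\max_{1\le i\le n}\ell_i^*$ are Lipschitz, satisfy \eqref{M}, and increase to $g$ on $\cX_{2R}$. Theorem \ref{t.comp} shows that their solutions with terminal value $\xi$ satisfy
\[
v\le Y_1\le Y_2\le\dots\le x_b .
\]
On $\cX_{2R}$ we have $g_m\le g_n\le g$ for $m\le n$, and $g_m$ and $g$ are continuous. So the assumptions of Lemma \ref{l.conv} hold, and the limit solves \eqref{bsde}.

For the last assertion, pass to a subsequence that converges a.s. Then apply Lemmas \ref{l.comp} and \ref{l.conv} to the terminal values $\sup_{m\ge n}\xi_m$ and $\inf_{m\ge n}\xi_m$.
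\end{proof}

\section{A representation theorem}

\subsection{The axioms}
Let $W^{s,t}$ denote the increments of $(B,N)$ on $(s,t]$, shifted to start at time $0$. We consider operators $\cE_{s,t}:L^\infty_t\to L^\infty_s$, for $0\le s\le t<\infty$.

\begin{assumption}\label{a.ax}\leavevmode
\begin{itemize}
\item[(A1)] \emph{Time consistency.} $\cE_{t,t}$ is the identity, and $\cE_{r,s}\cE_{s,t}=\cE_{r,t}$.
\item[(A2)] \emph{Monotonicity and convexity.} Each $\cE_{s,t}$ is increasing and convex for the almost sure order.
\item[(A3)] \emph{Stationarity and anonymity.} Let $V$ be $\cF_s$-measurable with values in a Polish space, and let $\varphi$ be bounded and Borel. Then the law of
\[
\big(V,\ \cE_{s,s+h}\,\varphi(V,W^{s,s+h})\big)
\]
depends only on $h$, $\varphi$ and the law of $V$.
\item[(A4)] \emph{Continuity.} If $s_n\to s$ in $[0,t]$, and $\xi_n\in L^\infty_t$ is uniformly bounded and tends to $\xi$ in probability, then $\cE_{s_n,t}\xi_n\to\cE_{s,t}\xi$ in probability.
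\end{itemize}
\end{assumption}

In (A3) only the past may be relabelled. Two payoffs with the same law can have different values if they depend differently on the future noise.

For an admissible driver, let $\cE^g_{s,t}\xi$ be the value at time $s$ of the solution of \eqref{bsde} with $Y(t)=\xi$.

\begin{theorem}[Representation]\label{t.main}
The map $g\mapsto\cE^g$ is a bijection from the admissible drivers onto the families satisfying (A1)--(A4).
\end{theorem}

In the next two subsections we fix a family $\cE$ that satisfies the axioms.

\subsection{Individual and population}
Let $\cB_h$ be the space of bounded functionals of the noise on an interval of length $h=t-s$. Freezing the past at time $s$ turns $\xi\in L^\infty_t$ into a random element $\xi^\omega$ of $\cB_h$, which we call its \emph{section}. We regard it as a random variable with values in the $L^2$ space of the noise.

\begin{lemma}\label{l.split}
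There are real functions $p_{s,t}(\phi,\xi)$ on $\cB_{t-s}\times L^\infty_t$ with the following properties.
\begin{itemize}
\item[(i)] $p_{s,t}$ is increasing and convex in $(\phi,\xi)$. It depends only on $h=t-s$, $\phi$ and the law of $\xi^\omega$. We also denote it by $p_h$.
\item[(ii)] On $\{|\phi|,|\xi|\le R\}$, the functions $p_h$, $h\le1$, are uniformly bounded and uniformly equicontinuous for the $L^2$ distances.
\item[(iii)] For constants $a,b$, we have $p_h(a,b)\to a$ as $h\to0$, locally uniformly.
\item[(iv)] With $P_{s,t}(\chi,\xi)(\omega)=p_{s,t}(\chi^\omega,\xi)$, we have
\[
\cE_{s,t}\xi=P_{s,t}(\xi,\xi),\qquad P_{r,t}(\chi,\xi)=P_{r,s}\big(P_{s,t}(\chi,\xi),\cE_{s,t}\xi\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\cE$ for $\cE_{s,t}$. Call $\xi$ \emph{elementary} if its section takes finitely many values. Suppose that $\{\xi^\omega=\phi\}$ has positive probability, and let $A,A'\in\cF_s$ be subsets of it with equal probability. Apply (A3) to $V=(\xi^\omega,\one_A)$ and to $V=(\xi^\omega,\one_{A'})$. This gives $\EE[\one_A\cE\xi]=\EE[\one_{A'}\cE\xi]$. As $\cF_s$ is atomless, $\cE\xi$ is constant on $\{\xi^\omega=\phi\}$. Call this constant $p(\phi,\xi)$. By (A3), it depends only on $h$, $\phi$ and the law of $\xi^\omega$. In particular, constants have deterministic values. Fix $H\ge1$. By (A2) and (A4), there is $c$ such that $|\cE\xi|\le c$ whenever $|\xi|\le R$ and $h\le H$.

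We prove uniform continuity, and may take $t=H$. Let $\xi,\xi'$ be elementary and bounded by $R$, with sections $\phi,\phi'$ on a common event $A\in\cF_s$ of positive probability. Choose complementary events $A_1,A_2\in\cF_s$ of probability $1/2$, and set
\[
D_i=|\phi-\phi'|+|\xi-\xi'|\one_{A_i\setminus A}.
\]
Then $\xi'\le\xi+D_1+D_2$. For $0<\theta<1$, (A2) gives
\[
\cE\xi'\le(1-\theta)\cE\xi+\frac\theta2\sum_{i=1}^2\cE(R+2D_i/\theta).
\]
Each $\cE(R+2D_i/\theta)$ is constant on $A\cup A_i^c$, an event of probability at least $1/2$. By (A4) and compactness of $[0,H]$, this constant is at most $c+1$ once $\|\phi-\phi'\|+\|\xi-\xi'\|$ is below a threshold depending only on $R,\theta,H$. In that case
\[
p(\phi',\xi')-p(\phi,\xi)\le\theta(2c+1).
\]
Suppose instead that $\{\xi^\omega=\phi\}$ and $\{\xi'^\omega=\phi'\}$ are disjoint. Change the section of $\xi'$ to $\phi'$ on a very small subset of the first event, and apply the estimate twice.

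The pairs for which $p$ has been defined are dense in $\{|\phi|,|\xi|\le R\}$. Indeed, average $\xi^\omega$ over the cells of a finite partition in $\cF_s$, and then replace it by $\phi$ on a small event. Thus $p$ extends by continuity, and (ii) holds. The approximation is linear and increasing in $(\phi,\xi)$, which gives monotonicity and convexity. Approximating $\xi^\omega$ by finitely valued functions of itself gives the rest of (i).

For (iii), choose a small $A\in\cF_0$. By (ii), $p_h(a,b)$ is close to the value on $A$ of $\cE_{1-h,1}(a\one_A+b\one_{A^c})$, uniformly in $h\le1$. This value tends to $a$ by (A4). Local uniformity follows from (ii).

The first identity in (iv) holds for elementary $\xi$, and then for all $\xi$ by continuity. It suffices to prove the second for $\chi=\phi\in\cB_{t-r}$. Put $\xi_n=\phi\one_{A_n}+\xi\one_{A_n^c}$, where $A_n\in\cF_r$ and $0<\PP(A_n)\to0$. On $A_n$, axiom (A1) and the first identity read
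\[
p_{r,t}(\phi,\xi_n)=p_{r,s}\big(P_{s,t}(\phi,\xi_n),\cE_{s,t}\xi_n\big).
\]
Let $n\to\infty$.
\end{proof}

\subsection{Short time estimates}
It is essential in the next lemma that $C_R$ does not depend on $L$.

\begin{lemma}[Main estimate]\label{l.main}
For every $R>0$ there is $C_R$ with the following property. For every $L>0$ there is $\delta>0$ such that
\begin{equation}\label{main}
p_h(a+m,R+\xi)\le a+C_Rh+\|m\|^2/\delta
\end{equation}
whenever $h\le\delta$, $|a|\le R$, $m\in\cB_h$ has mean zero, $|m|,|\xi|\le L$ and $\|\xi\|_h\le\delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{l.split}(i), we may work on $[0,h]$. Put $b=R+1$. Choose $\tau\in(0,1]$ such that
\begin{equation}\label{quarter}
|p_t(x,b)-x|\le\tfrac14\qquad\text{for }t\le\tau,\ |x|\le R+3 .
\end{equation}
For $|x|\le R+2$, the convex function $p_t(\cdot,b)$ increases by at least $1/2$ on $[x,x+1]$. Therefore
\begin{equation}\label{slope}
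p_t(x+1+2u,b)\ge x+u\qquad\text{for }t\le\tau,\ |x|\le R+2,\ u\ge0 .
\end{equation}
Set $C_R=2/\tau$, let $\delta\le\tau/2$, and suppose that
\[
\Gamma:=p_h(a+m,R+\xi)-a>C_Rh+\|m\|^2/\delta .
\]
We have $\Gamma\le c_1$ for a constant $c_1=c_1(R,L)$. The integer $n=\lceil1/\Gamma\rceil$ thus satisfies
\begin{equation}\label{n}
nh\le\tau,\qquad n\|m\|^2\le(1+c_1)\delta .
\end{equation}
The convex function $x\mapsto p_h(x+m,R+\xi)-x$ is at least $\Gamma$ on one of the two half-lines ending at $a$. So for $x_0=a+2$ or for $x_0=a-2$,
\begin{equation}\label{gain}
p_h(x+m,R+\xi)\ge x+\tfrac1n\qquad\text{for }|x-x_0|\le2 .
\end{equation}
We now repeat this gain $n$ times. Let $m_i$ and $\xi_i$ be obtained from $m$ and $\xi$ by using the noise on $((i-1)h,ih]$ in place of that on $(0,h]$. The dependence on $\cF_0$ is unchanged.

\emph{The population.} Put
\[
S_j=\max_{i\le j}|\xi_i|,\qquad\Xi=b+2S_n,\qquad\Xi_j=\cE_{jh,nh}\Xi .
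\]
By monotonicity and \eqref{slope}, for $1\le j\le n$,
\begin{equation}\label{pop}
\Xi_j\ge P_{jh,nh}(b+2S_j,b)\ge R+S_j\ge R+\xi_j .
\end{equation}

\emph{The individual.} Let $X_j=x_0+m_1+\dots+m_j$, and let $\iota$ be the first $j$ with $|X_j-x_0|>1$. Define
\[
\chi=X_n\one_{\{\iota>n\}}+\big(x_0+1+2(L+2)\big)\one_{\{\iota\le n\}},\qquad\chi_j=P_{jh,nh}(\chi,\Xi).
\]
We claim that
\begin{equation}\label{ind}
\chi_j\ge X_j+\frac{n-j}n\qquad\text{on }\{\iota\ge j\}.
\end{equation}
On $\{\iota=j\}$, \eqref{slope} and $\Xi\ge b$ give $\chi_j\ge x_0+L+2\ge X_j+1$. In particular \eqref{ind} holds for $j=n$. Assume that it holds for $j+1$. On $\{\iota>j\}$ we then have $\chi_{j+1}\ge x+m_{j+1}$, where $x=X_j+(n-j-1)/n$ satisfies $|x-x_0|\le2$. The section of $\xi_{j+1}$ at time $jh$ has the same law as that of $\xi$ at time $0$. By Lemma \ref{l.split}(iv), \eqref{pop} and \eqref{gain},
\[
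\chi_j=P_{jh,(j+1)h}(\chi_{j+1},\Xi_{j+1})\ge p_h(x+m,R+\xi)\ge x+\tfrac1n .
\]
This proves \eqref{ind}. For $j=0$ it says that $p_{nh}(\chi,\Xi)\ge x_0+1$.

On the other hand, $\chi$ and $\Xi$ are bounded in terms of $R$ and $L$. Kolmogorov's inequality and \eqref{n} give $\|\chi-x_0\|^2\le C(R,L)\delta$. Moreover,
\[
\|S_n\|\le\|\EE_0\xi\|+\sqrt n\,\|\xi-\EE_0\xi\|\le2\delta .
\]
If $\delta$ is small enough in terms of $R$ and $L$, Lemma \ref{l.split}(ii) and \eqref{quarter} yield
\[
p_{nh}(\chi,\Xi)\le p_{nh}(x_0,b)+\tfrac14\le x_0+\tfrac12 .
\]
This is a contradiction.
\end{proof}

\begin{lemma}[Domination]\label{l.dom}
For every $R$ there are $c,h_0>0$ such that, for $h\le h_0$ and $|\phi|,|\xi|\le R$,
\begin{gather}
|p_h(\phi,\xi)-\EE\phi|\le c\,(h+\Var\phi),\label{var}\\
\pm p_h(\phi,\xi)\le\lambda^{-1}\log\EE e^{\pm\lambda\phi}+ch,\qquad\lambda=4c .\label{ent}
\end{gather}
\end{lemma}

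\begin{proof}
We may assume $R\ge2$. The upper bound in \eqref{var} follows from $p_h(\phi,\xi)\le p_h(\phi,R)$ and Lemma \ref{l.main}. For the lower bound, put $e(\phi)=p_h(\phi,-R)-\EE\phi$. Convexity gives $e(\phi)\ge2e(0)-e(-\phi)$, so it suffices to prove $e(0)\ge-Ch$.

We know that $e(-2)\le C'h$. Suppose that $\Gamma=-e(0)\ge3C'h$. By convexity, $e(x)\le-\Gamma/3$ for $x\in[-1,0]$. Choose $\tau>0$ such that $\cE_{0,t}(-R-1)\le-R$ and $p_t(0,-R-1)>-1$ for $t\le\tau$. While $jh\le\tau$, the numbers $x_j=p_{jh}(0,-R-1)$ satisfy
\[
x_{j+1}=p_h\big(x_j,\cE_{0,jh}(-R-1)\big)\le x_j+e(x_j).
\]
They start from $0$, stay above $-1$, and fall by at least $\Gamma/3$ at each step. Hence $\Gamma\le6h/\tau$ for $h\le\tau$. This proves \eqref{var}.

Put $b=\lambda^{-1}\log\EE e^{\lambda\phi}$ and $\psi=\phi\vee(b-\frac1{2c})$. By monotonicity, \eqref{var} and \eqref{elem},
\[
p_h(\phi,\xi)\le b+ch+\EE\big[(\psi-b)+c(\psi-b)^2\big]\le b+ch .
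\]
The other half of \eqref{ent} is symmetric.
\end{proof}

Define the convex functions
\[
\Phi_h(\phi,\xi)=h^{-1}\big(p_h(\phi,\xi)-\EE\phi\big).
\]
Let $h_n\to0$, and let $(\phi_n,\xi_n)\in\cB_{h_n}\times L^\infty_{s+h_n}$ be uniformly bounded. We say that this sequence has \emph{type} $(a,z,k;y,\kappa)$, with $(y,\kappa)$ measurable at time $s$, if for some $w\in L^2(\cF_s;\RR^d)$,
\[
\|\phi_n-a-z\Delta B-k\Delta\tilde N\|_{h_n}\to0,\qquad\|\xi_n-y-w\Delta B-\kappa\Delta\tilde N\|_{h_n}\to0 .
\]
The variable $w$ is not part of the type.

\begin{lemma}\label{l.type}
If two sequences $u_n$ and $u_n'$ have the same type, then $\Phi_{h_n}(u_n)$ is bounded and $\Phi_{h_n}(u_n')-\Phi_{h_n}(u_n)\to0$.
\end{lemma}

\begin{proof}
We drop the index $h_n$. Since $\Var\phi_n=O(h_n)$, \eqref{var} shows that $\Phi(u_n)$ and $\Phi(2u_n)$ are bounded. Fix $0<\theta<1$ and put $v_n=2(u_n'-u_n)/\theta$. By convexity,
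\begin{equation}\label{three}
\Phi(u_n')\le(1-\theta)\Phi(u_n)+\tfrac\theta2\Phi(2u_n)+\tfrac\theta2\Phi(v_n).
\end{equation}
Both components of $v_n$ are bounded by a constant $L/2$, which depends on $\theta$. The first has mean tending to zero and variance $o(h_n)$. The second has the form $w\Delta B+r_n$ with $\|r_n\|_{h_n}\to0$. It is therefore at most $1+\chi_n$, where
\[
\chi_n=L\wedge\big((|w\Delta B|-1)^+ +|r_n|\big).
\]
By \eqref{gauss}, $\|\chi_n\|_{h_n}\to0$. Lemma \ref{l.main} with $R=1$ gives $\limsup\Phi(v_n)\le C_1$, and $C_1$ does not depend on $\theta$. In \eqref{three} let $n\to\infty$ and then $\theta\to0$. Finally exchange the two sequences.
\end{proof}

\subsection{Proof of Theorem \ref{t.main}}

\emph{Step 1: $\cE^g$ satisfies the axioms.} Uniqueness gives (A1). A convex combination of solutions is a supersolution, so Lemma \ref{l.comp} gives (A2). Solutions do not jump at fixed times, so Theorem \ref{t.exist} gives (A4).

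For (A3), let $\xi=\varphi(V,W^{s,s+h})$. The Picard iteration for the Lipschitz drivers $g_n$ in the proof of Theorem \ref{t.exist} can be carried out in the filtration generated by $V$ and the noise after time $s$. Each iterate is a functional of $(V,W^{s,s+h})$ determined by $g_n$, $h$, $\varphi$ and $\cL(V)$. Passing to the two limits gives (A3).

\medskip
\emph{Step 2: construction of a driver from $\cE$.} Let $[x]$ denote the truncation of $x$ to $[-2R-1,2R+1]$. For $\bx\in\cX_R$ put, on the interval $[0,h]$,
\[
u_h(\bx)=\big([a+z\Delta B+k\Delta\tilde N],\ [y+\kappa\Delta\tilde N]\big).
\]
Suppose $h_n\to0$ and $\bx_n\to\bx$ in $\cX_R$. By \eqref{trunc} and the It\^o isometry, $u_{h_n}(\bx_n)$ has type $\bx$. Lemma \ref{l.type} gives
\[
\Phi_{h_n}(u_{h_n}(\bx_n))-\Phi_{h_n}(u_{h_n}(\bx))\to0 .
\]
Thus the functions $\Phi_h\circ u_h$ are pointwise bounded and asymptotically equicontinuous on $\cX_R$. A diagonal argument, over countable dense subsets of the boxes with integer $R$, gives a sequence $h_n\to0$ along which they converge on each box to a continuous limit. By Lemma \ref{l.type}, these limits define one function $g$ on $\cX$, and
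\begin{equation}\label{defg}
g(\bx)=\lim_n\Phi_{h_n}(u_n)\qquad\text{for every sequence $u_n$ of type }\bx .
\end{equation}
By Lemma \ref{l.split}(i), $g$ depends on the population only through its law, and \eqref{defg} holds at any initial time $s$. It also holds for sequences indexed by a subsequence of $(h_n)$.

Types combine linearly, so (G1) follows from the convexity of $\Phi_h$. The bound in (G3) follows from \eqref{var}. For (G2), first let $k,k',\kappa,\kappa'$ vanish outside $\Lambda$. By \eqref{gauss} and \eqref{onejump},
\[
\big(a+[z\Delta B]+k^\sharp,\ y+\kappa^\sharp\big)
\]
has type $(a,z,k;y,\kappa)$. It dominates the corresponding pair built from $k',y',\kappa'$. Monotonicity of $p_h$ and \eqref{onejump} now give (G2). The general case follows by letting $\Lambda\uparrow\RR_0$.

\medskip
\emph{Step 3: the equation.} Let $\xi\in L^\infty_T$ and $Y(t)=\cE_{t,T}\xi$. This process is bounded and continuous in probability. By (A1), Lemma \ref{l.split}(iv) and \eqref{ent}, both $e^{\lambda(\pm Y(t)+ct)}$ are submartingales. So $Y$ has a c\`adl\`ag version, and Lemma \ref{l.exp} provides $Q=(Z,K)$ and a drift $F$ with $\int_0^T|F|dt\in L^2$.

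Let $\varpi_\eps$ be the modulus of continuity of $\int_0^\cdot|F|dt$ at scale $\eps$. For $h\le\eps$,
\[
\frac1h\Big\|\int_t^{t+h}F\,dr\Big\|^2\le\frac1h\int_t^{t+h}\EE\big[|F(r)|\varpi_\eps\big]dr .
\]
Let $h\to0$, and then $\eps\to0$ along a sequence. We find that the left side tends to zero for almost every $t$. Fix such a $t$ at which $K(t)$ is bounded, and which is a Lebesgue point of $F$ in $L^1$ and of $Q$ in $L^2$. Then
\[
\|Y(t+h)-Y(t)-Q(t)\Delta M\|_h\to0,\qquad\frac{Y(t)-\EE_tY(t+h)}h\to F(t)\ \text{ in }L^1 .
\]
For any $\chi$, the mean of $\|\chi^\omega\|_h^2$ is $\|\chi\|_h^2$. Hence, along a subsequence of $(h_n)$ and for almost every $\omega$, the pair $(Y(t+h_n)^\omega,Y(t+h_n))$ has type
\[
\big(Y(t,\omega),Z(t,\omega),K(t,\omega);\,Y(t),K(t)\big).
\]
By Lemma \ref{l.split}(iv), the value of $\Phi_{h_n}$ at this pair is $(Y(t)-\EE_tY(t+h_n))(\omega)/h_n$. Now \eqref{defg} gives $F(t)=g[Y(t),Z(t),K(t)]$ a.s., so $Y$ solves \eqref{bsde}.

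When $\xi$ is constant, $Y$ is deterministic and solves $-\dot Y=g_0(Y)$. Since $T$ is arbitrary, (G4) holds. Thus $g$ is admissible, and $\cE=\cE^g$ by uniqueness.

\medskip
\emph{Step 4: uniqueness of the driver.} Suppose that also $\cE=\cE^{g'}$. Let $(y,q)=(y,w,\kappa)$ be $\cF_0$-measurable and finitely valued, with $|y|,|\kappa|\le R$. On $[0,h]$ put
\[
\xi_h=[y+q\Delta M]=\EE_0\xi_h+\int_0^hQ^0dM,\qquad Y(t)=\cE_{t,h}\xi_h .
\]
By \eqref{trunc}, $\int_0^h\|Q^0-q\|^2dt=o(h)$. The conditional variances of $\xi_h$ are at most $Ch$, so \eqref{var} gives $|Y(t)-\EE_t\xi_h|\le Ch$. It\^o's formula for the square of this difference, together with (G3), yields
\[
\int_0^h\|Q-Q^0\|^2dt\le Ch\int_0^h(1+\|Q\|^2)dt .
\]
Therefore $\int_0^h\|Q-q\|^2dt=o(h)$.

The drift of $Y$ equals both $g[Y,Q]$ and $g'[Y,Q]$. We can thus choose times $t_h\le h$ at which these two variables agree, $K(t_h)$ is bounded uniformly in $h$, and $(Y(t_h),Q(t_h))\to(y,q)$ in $L^2$. By continuity, $g[y,q]=g'[y,q]$ a.s. So $g=g'$ at every state whose population is finitely valued and takes the value $(a,k)$ with positive probability. Such states are dense in each box, and hence $g=g'$. \qed

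\section{Applications to recursive utility}

The substitutions $\cE\mapsto-\cE(-\,\cdot)$ and $g\mapsto-g(-\,\cdot)$ exchange convexity and concavity. They preserve all the other conditions in Assumption \ref{a.ax} and Definition \ref{d.adm}.

\begin{corollary}
A family of operators satisfies (A1), (A3) and (A4), and is increasing and concave, if and only if it is the mean-field recursive utility $\cE^g$ of a concave driver satisfying (G2)--(G4). The driver is unique. Moreover:
\begin{itemize}
\item[(i)] the zero--one law \eqref{zero} holds if and only if $g$ does not depend on the population;
\item[(ii)] $\cE_{s,t}(\xi+c)=\cE_{s,t}\xi+c$ for all real $c$ if and only if $g(a+c,z,k;y+c,\kappa)$ does not depend on $c$.
\end{itemize}
\end{corollary}

\begin{proof}
The first part is Theorem \ref{t.main}. Under \eqref{zero}, the construction in Lemma \ref{l.split} gives $p_h(\phi,\xi)=\cE_{0,h}\phi$. Under the identity in (ii), it gives $p_h(\phi+c,\xi+c)=p_h(\phi,\xi)+c$. In both cases the property of $g$ follows from \eqref{defg}. Conversely, solutions on $[s,t]$ can be pasted along an event of $\cF_s$ in case (i), and translated in case (ii). Uniqueness completes the proof.
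\end{proof}

In case (ii), and in the convex convention, every minorant \eqref{lk} has the form
\[
c+\beta z+\int\eta k\,d\nu+\EE[\rho\,(y-a)]+\int\EE[\sigma\,(y+\kappa-a)]\,d\nu .
\]
The terms with $\beta$ and $\eta$ are those of a Girsanov change of measure. The last two are generators of jumps in which the individual takes the place of another member of the population, possibly just after that member has received a shock. Under the axioms, every departure from the zero--one law is built from these two terms.

\begin{corollary}\label{c.linear}
The families of linear operators satisfying (A1)--(A4) are exactly those generated by the driver \eqref{lin} with $\gamma=0$ and with deterministic, time independent coefficients that satisfy \eqref{signs} and $\int(\eta_1^2\wedge|\eta_1|)d\nu<\infty$.
\end{corollary}

\begin{proof}
If $\cE$ is linear, then so are $p_h$ and $g$. Hence $g$ is a single function \eqref{lk} with $c=0$. Its values at the populations $(\one_A,0)$ and $(0,\one_A\one_\Lambda)$ depend on $A$ only through $\PP(A)$. This forces $\rho$ and $\sigma$ to be deterministic. Take $\eta_2=\sigma$ and $\alpha_2=\rho+\int\sigma\,d\nu$. Conversely, such a driver is admissible, and its solution operator is linear by uniqueness.
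\end{proof}

\begin{example}
Let $c_1,c_2\ge0$ and $0\le\sigma\in L^1(\nu)$. The concave driver
\[
g=-c_1|z|^2-c_2\,\EE[(a-y)^+]-\int\EE\big[(a-y-\kappa(\zeta))^+\big]\sigma(\zeta)\nu(d\zeta)
\]
satisfies (G2)--(G4). It defines a monotone utility which is lowered when other scenarios are worse off, before or after a shock. In contrast, the mean--variance driver $-\EE[|Z|^2]$ involves the law of $Z$ and lies outside the class.
\end{example}

\begin{remark}
Convexity, stationarity and continuity cannot simply be omitted from Theorem \ref{t.main}.
\begin{itemize}
\item[(a)] The family $\cE_{s,t}\xi=(\EE_s\xi^3)^{1/3}$ satisfies all the axioms except convexity. Its value processes include the cube root of a Brownian motion stopped on leaving $[-1,1]$. This is not a semimartingale, since $\int_0^t|B_1|^{-4/3}ds=\infty$ for the first coordinate $B_1$.
\item[(b)] Let $v$ be continuous, deterministic and of infinite variation. The family $\cE_{s,t}\xi=\EE_s\xi+v(t)-v(s)$ fails only the invariance under time shifts. Its value processes are not semimartingales either.
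\item[(c)] The conditional essential supremum fails only (A4). It gives the payoff $\one_{\{B_1(T)>0\}}$ the value $1$ at all times before $T$, so the value process jumps at a fixed time.
\end{itemize}
\end{remark}

\end{document}
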